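\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}}: }
\newcommand{\epf}{\hspace{\stretch{1}}\rule{1ex}{1ex}\medskip}
\title{Dominant-Strategy Intervention in Stackelberg Contention Games with Finite Channel Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network manager who can jam a shared channel can induce selfish users to limit their transmission probabilities. Park and van der Schaar showed that a manager who observes these probabilities exactly can support any positive feasible payoff profile at a Nash equilibrium. We consider a manager who observes only $L$ slots of channel feedback (idle, collision, or the identity of a successful user), with payoffs counted after these slots. Fix the number of users and a target whose transmission probabilities are positive and sum to at most one. For large $L$, we construct a rule under which following the target is exactly a dominant strategy for every user. The least fraction of throughput that such a rule must destroy is $(C+o(1))/\sqrt{L\ln L}$, and we determine $C$ from the Fisher information of one slot. As a result, every positive feasible payoff profile off the Pareto frontier is attained exactly in dominant strategies, and the frontier is approached at the optimal rate. We also find the smaller constant for Nash equilibrium. With three or more users, some targets outside the stated range can be made dominant only by blocking the channel completely.
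\end{abstract}

\section{Introduction}
Users of a random access channel gain by transmitting more often, and the channel collapses when all of them do so. Park and van der Schaar \cite{ps} proposed a remedy in which a manager commits to an intervention function that sets his own transmission probability in response to those of the users. Their main result (Proposition 2 and Corollary 1 of \cite{ps}) is that a function based on the total relative deviation (TRD) from a target makes any interior target a Nash equilibrium. Hence every positive feasible payoff profile can be achieved.

This result places a demand on each side. The manager has to know the transmission probabilities exactly, although the channel only shows him a finite sample of outcomes. Each user has to be confident that the others follow the target, since its best response depends on their choices. Under TRD-based intervention there can also be a continuum of additional equilibria in which the channel is fully jammed. In this paper we remove both demands and determine the asymptotic cost of doing so.

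Subsequent work has relaxed these demands in other ways. General theories of intervention are developed in \cite{psdesign,pstheory}, and \cite{pstheory} shows that noisy signals typically force a loss in finite games. Monitoring through the channel itself is studied in \cite{psimperfect}, which finds the optimal rule based on idle/busy signals and also accounts for the payoffs earned while the manager listens. However, users there choose between two transmission probabilities, the target is symmetric, and the solution concept is Nash equilibrium. Continuous strategies and richer feedback are left as extensions. The review strategies of \cite{phan} use statistical tests to limit the gain from deviation without a manager.

The closest result on dominance is that of Canzian et al.\ \cite{canzian}. Their device jams the acknowledgments of each user separately, which makes the target dominant under perfect monitoring. They model imperfect monitoring, as does \cite{ps}, by adding uniform noise to each transmission probability. The signal and the punishment of a user are then unaffected by the other users. With channel feedback and a common level of jamming, neither is. An aggressive user hides the behavior of the others behind collisions, and a test aimed at one user changes the incentives of all.

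Our construction draws on several known ideas. Punishment on rare events and punishment of a whole group go back to Mirrlees \cite{mirrlees} and Holmstr\"om \cite{holmstrom}, and square-root rates of inefficiency, up to logarithmic factors, appear in repeated moral hazard \cite{sw}. Producing an event whose probability is a prescribed function of unknown parameters is the Bernoulli factory problem \cite{ko}, which was applied to exact incentive compatibility in \cite{dhkn}. Such factories generally use an unbounded number of samples, whereas our manager has a fixed number of slots and must use them with full statistical efficiency. We also use Le Cam's one-step estimator \cite{vdv} and the Poisson estimator \cite{bprf}. Compensating a rare failure by a signed residual appears in \cite{pln} as well.

For a fixed number of users, and with the listening period left out of the payoffs as in \cite{ps}, we obtain the following results:
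\begin{enumerate}
\item Any positive target whose probabilities sum to at most one can be made dominant using $L$ slots of feedback. The least loss is $(C_D+o(1))/\sqrt{L\ln L}$, with an explicit constant $C_D$.
\item These targets suffice to attain every positive feasible payoff profile off the Pareto frontier once $L$ is large, and to approach the frontier at the optimal rate. With three or more users, some restriction on the target is necessary.
\item For the same targets, requiring only a Nash equilibrium leaves the rate unchanged. It lowers the constant to the asymptotic standard deviation of an efficient estimate of the TRD.
\end{enumerate}

Section 2 describes the model. Section 3 states the main result and describes the resulting equilibria. Section 4 examines the payoffs and targets available to the manager. Section 5 compares dominance with Nash equilibrium, Section 6 evaluates the constants, and Section 7 concludes. The longer proofs are in the appendices.

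\section{Contention Game Model with Channel Feedback}
The set of users is $N=\{1,\ldots,n\}$, where $n\ge2$. User $i$ chooses $p_i\in[0,1]$ once and transmits with this probability in every slot, independently across slots and users. We write $P=[0,1]^n$ and $y_i=1-p_i$. The \emph{feedback} of a slot is an element of $S=\{0,1,\ldots,n,c\}$, where $0$ means idle, $i\in N$ means a success of user $i$, and $c$ means a collision. These occur with probabilities
\[
q_0(\p)=\prod_{j}y_j,\qquad q_i(\p)=p_i\prod_{j\ne i}y_j,\qquad q_c(\p)=1-\sum_{s=0}^nq_s(\p).
\]
This is the feedback from which \cite[Section 5.2]{ps} suggests estimating $\p$. Without intervention, user $i$ obtains $u_i(\p)=k_iq_i(\p)$, where $k_i>0$. The set of feasible payoffs is $\mathcal U=\{\mathbf u(\p):\p\in P\}$.

The game with the manager proceeds as follows.
\begin{enumerate}
\item The manager commits to an \emph{$L$-slot rule} $g:S^L\to[0,1]$.
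\item The users, who know $g$, choose $\p$.
\item The manager listens to $L$ slots and records their feedback $\mathbf s$.
\item He transmits with probability $g(\mathbf s)$ for the rest of the session.
\end{enumerate}
Following \cite{ps}, we regard the listening period as short relative to the session and count only the payoffs earned after it. The expected payoff of user $i$ is then
\[
\tilde u_i(\p;g)=k_iq_i(\p)W(\p),\qquad W(\p)=1-E_{\p}\,g(\mathbf s).
\]
A randomized rule can be replaced by its average without changing $W$.

\begin{definition}
A rule $g$ makes $\tp\in(0,1)^n$ \emph{dominant} if
\begin{equation}\label{eq:dom}
p_iW(\p)\le\tilde p_iW(\tilde p_i,\p_{-i})\quad\text{for all $i\in N$ and $\p\in P$.}
\end{equation}
It makes $\tp$ \emph{uniquely dominant} if, in addition, the inequality is strict whenever $p_i\ne\tilde p_i$ and $p_j<1$ for all $j\ne i$. The \emph{loss} of the rule is $1-W(\tp)$.
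\end{definition}

Since $W$ is continuous, (\ref{eq:dom}) says exactly that $\tilde p_i$ is a best response to every $\p_{-i}$. The target is a Nash equilibrium if (\ref{eq:dom}) holds when $\p_{-i}=\tp_{-i}$. Let $\ell_L^D(\tp)$ and $\ell_L^N(\tp)$ be the least losses among $L$-slot rules that make $\tp$ dominant and a Nash equilibrium, respectively. The minima exist because both sets of rules are compact and contain $g\equiv1$.

\section{Stackelberg Contention Game with Dominant Strategies}
\subsection{Optimal Intervention}
The Fisher information of one slot at the target and its inverse are
\[
I=\sum_{s\in S}\frac{\nabla q_s(\tp)\nabla q_s(\tp)^\top}{q_s(\tp)},\qquad \Sigma=I^{-1}.
\]
The matrix $I$ is positive definite because $p_i=q_i/(q_0+q_i)$ recovers $\p$ smoothly from the feedback probabilities. With $\mathbf v=(1/\tilde p_1,\ldots,1/\tilde p_n)$, define
\[
C_D(\tp)=\sum_{i=1}^n\frac{\sqrt{\Sigma_{ii}}}{\tilde p_i},\qquad C_N(\tp)=\sqrt{\mathbf v^\top\Sigma\mathbf v}.
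\]

\begin{proposition}\label{prop:main}
Let $\tp\in(0,1)^n$ satisfy $\sum_i\tilde p_i\le1$. Then
\[
\lim_{L\to\infty}\sqrt{L\ln L}\;\ell_L^D(\tp)=C_D(\tp).
\]
The limit is attained by a sequence of rules that make $\tp$ uniquely dominant for all large $L$.
\end{proposition}

\pf See Appendix A. \epf

The formula can be understood as follows. Near the target, the expected intervention must rise with $p_i$ at a rate close to $1/\tilde p_i$. The cheapest way to create this slope is to punish when an efficient estimate of $p_i$ exceeds $\tilde p_i$ by about $\sqrt{\ln L}$ standard deviations. Dominance requires the slope to persist when the other users move. This prevents one punishment event from serving two users, so the individual costs add up.

The difficulty is that (\ref{eq:dom}) imposes an exact first-order condition at every $\p_{-i}$, while the distribution of an ordinary estimate of $p_i$ varies with $\p_{-i}$. We therefore build efficient tests whose expectations depend on $p_i$ alone. These tests can take values outside $[0,1]$, and much of the proof consists of turning them into a legitimate rule without disturbing the first-order conditions.

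\subsection{Nash Equilibria of the Contention Game with Intervention}
If two users transmit with probability 1, every payoff is zero and remains zero after any unilateral deviation. Such profiles are Nash equilibria under every rule. The rules of Proposition \ref{prop:main} leave no other unintended equilibrium.

\begin{proposition}
Suppose that $g$ makes $\tp$ uniquely dominant. Then $\p\in P$ is a Nash equilibrium if and only if $\p=\tp$ or at least two entries of $\p$ equal 1.
\end{proposition}

\pf The listed profiles are equilibria. If no entry of $\p$ equals 1, the only best response of each user $i$ is $\tilde p_i$. If exactly one entry equals 1, that user gains by switching to its target. \epf

\section{Target Selection and Achievable Payoffs}
\subsection{Achievable Payoffs}
Let $P^*=\{\p\in(0,1)^n:\sum_ip_i=1\}$. Each $\p^*\in P^*$ is Pareto efficient, because it maximizes the generalized Nash product $\prod_iu_i^{p_i^*}$ \cite[Section 4.1]{ps}. Let $\gamma_L(\p^*)$ be the supremum of the numbers $\gamma\ge0$ such that $\gamma\mathbf u(\p^*)$ is the payoff profile at some dominant profile under some $L$-slot rule. The dominant profile need not be $\p^*$.

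\begin{proposition}\label{prop:pay}
Every $\mathbf u\in\mathcal U$ with positive entries equals $\gamma\mathbf u(\p^*)$ for some $\p^*\in P^*$ and $\gamma\in(0,1]$. For every $\p^*\in P^*$,
\[
\gamma_L(\p^*)=1-\frac{C_D(\p^*)+o(1)}{\sqrt{L\ln L}}.
\]
\end{proposition}

\pf Positive payoffs require $\p\in(0,1)^n$. In terms of the odds $x_i=p_i/y_i$, we have $u_i=k_ix_i/\prod_j(1+x_j)$. Hence two profiles have proportional payoffs if and only if they have proportional odds. Let $\p(t)$ have odds $t\mathbf x$. Then
\[
\frac{d\ln u_i(\p(t))}{d\ln t}=1-\sum_jp_j(t),
\]
which decreases strictly from $1$ to $1-n$. Thus the curve meets $P^*$ at exactly one point $\p^*$, and the payoffs increase strictly before this point and decrease strictly after it. This proves the first claim.

Proposition \ref{prop:main} gives the lower bound on $\gamma_L$. Conversely, suppose that dominant profiles $\p^L$ yield the payoffs $\gamma^L\mathbf u(\p^*)$, where $\gamma^L\to1$. These profiles lie on the curve through $\p^*$, and $W\le1$ forces $\p^L\to\p^*$. Since $\gamma^L\le W(\p^L)$, the upper bound follows from Lemma \ref{lem:lower} in Appendix A, which allows the target to vary with $L$. \epf

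Multiplying $1-g$ by a constant in $(0,1]$ preserves unique dominance. Propositions \ref{prop:main} and \ref{prop:pay} therefore give the following counterpart of Corollary 1 of \cite{ps}.

\begin{corollary}
Let $\mathbf u\in\mathcal U$ have positive entries and not be Pareto efficient. For all large $L$, some $L$-slot rule has a uniquely dominant profile whose payoff profile is exactly $\mathbf u$.
\end{corollary}

\subsection{Targets That Cannot Be Made Dominant}
The restriction $\sum_i\tilde p_i\le1$ costs nothing in terms of payoffs. We do not claim that it is the weakest possible restriction on targets, but it cannot simply be dropped.

\begin{proposition}\label{prop:imp}
Let $n\ge3$ and $67/68<\tilde p_i<1$ for all $i$. For every $L$, the only $L$-slot rule that makes $\tp$ dominant is $g\equiv1$.
\end{proposition}

\pf See Appendix B. \epf

At such a target the manager can still estimate $\p$ to any accuracy by listening long enough. Accurate estimation alone is therefore not sufficient for Proposition \ref{prop:main}.

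\section{Informational Requirement on the Users}
A user with a dominant strategy needs no information about the choices of the others. If the users can instead be relied on to expect compliance from each other, the manager can use a single test for all of them.

\begin{proposition}\label{prop:nash}
Let $\tp\in(0,1)^n$ satisfy $\sum_i\tilde p_i\le1$. Then $\lim_{L\to\infty}\sqrt{L\ln L}\;\ell_L^N(\tp)=C_N(\tp)$.
\end{proposition}

\pf See Appendix C. \epf

The number $C_N^2/L$ is the Cram\'er--Rao bound for estimating the TRD, $h(\p)=\sum_i(p_i-\tilde p_i)/\tilde p_i$. Hence the statistic proposed in \cite{ps} remains the right one for Nash equilibrium. For dominance, the standard deviation of the sum is replaced by the sum of the standard deviations. Since $\Sigma$ is positive definite, $C_N<C_D$.

\section{Illustrative Results}
Consider the Nash bargaining target $\tilde p_i=p=1/n$, and let $q=p(1-p)^{n-1}$ and $\zeta=(p-q)^2/q_c-p^2$. The probability that user $j$ has transmitted, given the feedback $s$, is $1$ if $s=j$, $(p-q)/q_c$ if $s=c$, and $0$ otherwise. Subtracting $p$ and dividing by $p(1-p)$ gives $\partial_j\ln q_s$. Thus $p^2(1-p)^2I$ has diagonal entries $q+\zeta$ and off-diagonal entries $\zeta$, and
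\[
C_D=(n-1)\sqrt{\frac{q+(n-1)\zeta}{q(q+n\zeta)}},\qquad C_N=\frac{n-1}{\sqrt{n(q+n\zeta)}}.
\]

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $C_D$ & $C_N$ & $C_D/C_N$\\
\hline
2 & 2.00 & 1.41 & 1.41\\
3 & 4.93 & 2.51 & 1.96\\
10 & 44.5 & 10.0 & 4.45\\
100 & 1623 & 106 & 15.3\\
\hline
\end{tabular}

\medskip Table 1. Optimal loss constants at the symmetric efficient target
\end{center}

As $n$ grows, $C_D\sim\sqrt e\,n^{3/2}$, while $C_N$ grows linearly. Dominance thus raises the constant by a factor of order $\sqrt n$. These constants describe the limit in $L$ for fixed $n$, and they are not guarantees for short listening periods.

\section{Conclusion}
We have shown that intervention in the contention game needs neither exact observation by the manager nor correct expectations among the users. For positive targets whose probabilities sum to at most one, finitely many slots of channel feedback suffice for exact dominance, and we have found the least loss to first order.

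Two questions remain. One is to characterize all targets that can be made dominant with vanishing loss. The other is to find the best substitute for dominance when the payoffs of the listening period are counted, or when users can change their probabilities during the session.

\appendix
\section{Proof of Proposition 1}
\subsection{Lower Bound}
\begin{lemma}\label{lem:lower}
Let $\p^L\to\tp\in(0,1)^n$, let $g_L$ be $L$-slot rules, and let $m=\liminf\sqrt{L\ln L}\,E_{\p^L}g_L$. If each $g_L$ makes $\p^L$ dominant, then $m\ge C_D(\tp)$. If each $g_L$ makes $\p^L$ a Nash equilibrium, then $m\ge C_N(\tp)$.
\end{lemma}

\pf Assume $m<\infty$ and pass to a subsequence attaining it. Put $\lambda=\sqrt{L\ln L}$ and $\xi=\lambda^{-1}\sum_{t=1}^L\nabla\ln q_{s_t}(\p^L)$. Define a measure on $\mathbb R^n$ by
\[
\nu_L(A)=\lambda E_{\p^L}\big[g_L\mathbf 1\{\xi\in A\}\big].
\]
The gradients in $\xi$ are independent, uniformly bounded and centered, and their covariance tends to $I$. Hence, for fixed $a\in\mathbb R^n$,
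\[
\ln E_{\p^L}e^{(\ln L)a^\top\xi}=\big(\tfrac12a^\top Ia+o(1)\big)\ln L.
\]
Since $g_L\le1$ and $\lambda=L^{1/2+o(1)}$, for fixed $k\ge0$ and $t>(1+a^\top Ia)/2$ we obtain
\begin{equation}\label{eq:tail}
\int_{\{a^\top\xi\ge t\}}e^{ka^\top\xi}\,d\nu_L\le e^{kt}L^{(1+a^\top Ia)/2-t+o(1)}\to0.
\end{equation}
Apply this to the coordinate vectors and their negatives. It follows that a further subsequence of $\nu_L$ converges weakly to a compactly supported measure $\nu$ of mass $m$, and that the integrals of $e^{x^\top\xi}$ converge for every $x$. By (\ref{eq:tail}), each $\xi$ in the support of $\nu$ satisfies $a^\top\xi\le(1+a^\top Ia)/2$ for all $a$. Taking $a=\Sigma\xi$ gives
\begin{equation}\label{eq:ell}
\xi^\top\Sigma\xi\le1\quad\text{on the support of $\nu$.}
\end{equation}

For fixed $x$, the log-likelihood ratio of $\p^L+x/\lambda$ to $\p^L$ is $x^\top\xi+O(1/\ln L)$, uniformly in the feedback. Therefore
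\[
\lambda E_{\p^L+x/\lambda}\,g_L\to F(x)=\int e^{x^\top\xi}\,d\nu.
\]
Write (\ref{eq:dom}) for the target $\p^L$ at the profile $\p^L+x/\lambda$, subtract $p_i^L$ from both sides, multiply by $\lambda$, and take the limit. This gives $F(x)-F(0,x_{-i})\ge x_i/\tilde p_i$ for all $x$. Equality holds at $x_i=0$, so
\begin{equation}\label{eq:laplace}
\int\xi_i\,e^{x_{-i}^\top\xi_{-i}}\,d\nu=1/\tilde p_i\quad\text{for all $x_{-i}$.}
\end{equation}
A compactly supported signed measure is determined by its Laplace transform. Hence the image of $\xi_i\,d\nu$ under $\xi\mapsto\xi_{-i}$ is a point mass of size $1/\tilde p_i$ at the origin. In particular, the integral of $\xi_i$ over the $i$th coordinate axis is $1/\tilde p_i$. On this axis, (\ref{eq:ell}) gives $\xi_i\le\Sigma_{ii}^{-1/2}$. Its open positive half therefore has $\nu$-mass at least $\sqrt{\Sigma_{ii}}/\tilde p_i$. These half-axes are disjoint, so $m\ge C_D$.

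For Nash equilibrium, the same argument gives (\ref{eq:laplace}) at $x_{-i}=0$, that is, $\int\xi\,d\nu=\mathbf v$. By (\ref{eq:ell}) and the Cauchy--Schwarz inequality, $C_N^2=\int\mathbf v^\top\Sigma\xi\,d\nu\le mC_N$. \epf

\subsection{Two Lemmas on Channel Feedback}
From now on $\sum_i\tilde p_i\le1$, and we describe a rule by $w=1-g$, so that $W(\p)=E_\p w$. Let $b_{m,k}(p)=\binom mkp^k(1-p)^{m-k}$. We use the identity
\begin{equation}\label{eq:bern}
\frac d{dp}\sum_{k=0}^mc_kb_{m,k}(p)=m\sum_{k=0}^{m-1}(c_{k+1}-c_k)b_{m-1,k}(p).
\end{equation}
By Stirling's formula, if $p\in(0,1)$ is fixed and $k=mp+O(1)$, then both $b_{m,k}(p)$ and the maximum of $b_{m,k}$ on $[0,1]$ are of order $m^{-1/2}$. We also use Hoeffding's inequality \cite{hoeffding}: an average of $m$ independent variables in $[0,1]$, or of $m$ draws without replacement from a population in $[0,1]$, differs from its mean by $t$ or more with probability at most $2e^{-2mt^2}$.

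The first lemma gives a rule with a large loss. A small multiple of it will absorb the negative errors of the main construction.

\begin{lemma}\label{lem:reserve}
There are an integer $d$ and $c_1>0$ such that, for every $L\ge d$, some $w_1:S^L\to[0,1]$ makes $\tp$ uniquely dominant and satisfies $w_1\ge c_1L^{-d}$ whenever at least $d$ slots are idle.
\end{lemma}

\pf Take a large $d$ such that $(d+1)\tilde p_1$ is not an integer, and let $m_j=\lfloor(d+1)\tilde p_j\rfloor$. Then $\sum_jm_j\le d$ and $1\le m_j<d$. At $\tilde p_j$ we have $b_{d,m_j}>b_{d,m_j+1}>b_{d,0}$. The first inequality follows from $m_j+1>(d+1)\tilde p_j$, and the second holds because $d$ is large. Hence there is $z_j>0$ for which
\begin{equation}\label{eq:three}
b_{d,0}+z_jb_{d,m_j}-(1+z_j)b_{d,m_j+1}
\end{equation}
vanishes at $\tilde p_j$. Define the polynomial $\psi_j$ by
\[
p\,\psi_j(p)=\sum_{k=1}^{m_j}b_{d+1,k}(p)+(1+z_j)b_{d+1,m_j+1}(p).
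\]
Its right side has derivative $d+1$ times (\ref{eq:three}), and the ratio of (\ref{eq:three}) to $b_{d,m_j+1}$ is strictly decreasing on $(0,1)$. Thus $p\psi_j(p)$ is uniquely maximized at $\tilde p_j$. Moreover, $\psi_j>0$ on $[0,1)$.

The product $\prod_j\psi_j(p_j)$ is a combination, with positive coefficients, of the terms
\[
\prod_jp_j^{l_j}y_j^{d-l_j}=q_0^{\,d-\sum_jl_j}\prod_jq_j^{l_j},\qquad 0\le l_j\le m_j.
\]
These are the probabilities of distinct words in $S^d$, one of which is the all-idle word. A small positive multiple of the product is therefore the mean of a function $S^d\to[0,1]$ that is positive on that word. Averaging this function over all ordered choices of $d$ distinct slots gives $w_1$. \epf

A \emph{column} is a random vector in $\{0,1\}^n$ whose entries are independent with means $p_1,\ldots,p_n$. It is what the manager would see if he could identify all transmitters in a slot. If an array $X\in\{0,1\}^{n\times K}$ has row sums $|X_j|$, then $K$ independent columns equal $X$ with probability $P_\p(X)=\prod_jp_j^{|X_j|}y_j^{K-|X_j|}$. For $\theta\in(0,1)$, call $X$ \emph{admissible} if
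\[
\sum_{j\ne i}|X_j|\le(1-\theta)K\quad\text{for all $i$.}
\]

\begin{lemma}\label{lem:sim}
There is an integer $C_0$, depending only on $n$ and $\theta$, with the following property. For every $K$ there are functions $\pi_X$ and $\rho_X$ of the feedback of $C_0K$ slots, indexed by the admissible arrays, such that
\begin{enumerate}
\item[(a)] $E_\p[\pi_X+\rho_X]=P_\p(X)$ for all $\p\in P$;
\item[(b)] $\pi_X\ge0$, $\sum_X\pi_X\le1$, and $\sum_X|\rho_X|\le e^{-K}$;
\item[(c)] all these functions vanish unless at least $\theta K$ slots are idle.
\end{enumerate}
\end{lemma}

\pf Let $D\ge2$ be an integer. Assign to each user $j$ a separate window of $DK$ slots, and keep the slots in it whose feedback is $0$ or $j$. A slot is kept with probability $r_j=\prod_{l\ne j}y_l$, and a kept slot shows $j$ with probability $p_j$. Let $\pi_X$ indicate that, for every $j$, at least $K$ slots are kept and the first $K$ of them spell row $j$ of $X$, with feedback $j$ read as 1. These events are disjoint, and each requires at least $K-|X_1|\ge\theta K$ idle slots. Let $\tau_j$ be the probability that fewer than $K$ slots are kept in window $j$. Then $E_\p\pi_X=P_\p(X)\prod_j(1-\tau_j)$, so $\rho_X$ must have mean
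\begin{equation}\label{eq:res}
P_\p(X)\sum_j\tau_j\prod_{l<j}(1-\tau_l).
\end{equation}

Substituting $p_j=1-y_j$ writes $P_\p(X)$ as a sum of at most $2^{nK}$ terms $\pm\prod_jy_j^{\alpha_j}$ with $K-|X_j|\le\alpha_j\le K$. For one such term, let $\alpha_i$ be the largest exponent. Then
\[
\prod_jy_j^{\alpha_j}=q_0^{\,m}\prod_{j\ne i}r_j^{\alpha_i-\alpha_j},\qquad m=\alpha_i-\sum_{j\ne i}(\alpha_i-\alpha_j).
\]
Since $\alpha_i-\alpha_j\le|X_j|-(K-\alpha_i)$, admissibility gives $\sum_{j\ne i}(\alpha_i-\alpha_j)\le\alpha_i-\theta K$. Hence $m\ge m_0=\lceil\theta K\rceil$. The monomial is thus $q_0^{m_0}$ times the probability of an event in at most $K$ slots.

We next estimate $q_0^{m_0}\tau_j$. Choose $m_0$ out of $DK+m_0$ slots uniformly at random. Consider the event that the chosen slots are idle and fewer than $K$ of the others show $0$ or $j$. Its conditional probability given the feedback has mean $q_0^{m_0}\tau_j$. This conditional probability is zero unless at least $m_0$ slots are idle and fewer than $2K$ slots show $0$ or $j$. It is therefore at most $(2/D)^{m_0}$.

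Multiply this estimate by indicators, taken from disjoint slots, for the rest of the monomial and for $\prod_{l<j}(1-\tau_l)$. Summing over $j$ and over the signed monomials gives a function $\rho_X$ with mean (\ref{eq:res}). Different summands may use the same slots, so $C_0=nD+2$ suffices. Finally, $\sum_X|\rho_X|\le n4^{nK}(2/D)^{\theta K}$, which is at most $e^{-K}$ for a suitable $D=D(n,\theta)$. \epf

\subsection{Construction of the Rule}
Let $\theta=\frac12\min_j\tilde p_j$. Fix $\epsilon\in(0,1/10)$ and then a large integer $B$, as required in Steps 1 and 6. Put
\[
M=\Big\lfloor\frac L{(1+3\epsilon)B^3}\Big\rfloor,\quad M_0=\lceil\sqrt M\rceil,\quad M_1=\lceil(1+\epsilon)M\rceil,\quad T=\ln M,\quad\delta=\frac1{\ln M}.
\]
All statements below are for large $L$. Constants may depend on $n,\tp,\epsilon$ and $B$. A quantity is \emph{negligible} if it is $O(M^{-k})$ for every $k$. The standard normal distribution function and density are $\Phi$ and $\varphi$. In Steps 1--5 the manager is given independent columns in addition to the feedback. Step 6 removes them.

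\medskip\noindent\textbf{Step 1. Unbiased estimates.}
A \emph{block} consists of $B^3$ slots and $B^2$ columns. We use $M_1+nM_0\le(1+2\epsilon)M$ independent blocks. Let $\sigma(s)=\nabla\ln q_s(\tp)$ and $\mathbf m(\p)=\Sigma\sum_sq_s(\p)\sigma(s)$. Then $\mathbf m(\tp)=0$, and the Jacobian of $\mathbf m$ at $\tp$ is $\Sigma I$, the identity matrix. For a block with feedback $(s_t)$ and column average $\bar X$, set
\[
U=B^{-3}\sum_t\Sigma\sigma(s_t)+\big(\bar X-\tp-\mathbf m(\bar X)\big).
\]
The map $\mathbf m$ is affine in each coordinate and the entries of $\bar X$ are independent. Hence $E_\p\mathbf m(\bar X)=\mathbf m(\p)$, and $E_\p U=\p-\tp$ for every $\p$. The term in parentheses is $O(\|\bar X-\tp\|^2)$. At $\tp$ the two terms of $U$ are independent and centered, so
\begin{equation}\label{eq:cov}
E_{\tp}UU^\top=B^{-3}\Sigma+O(B^{-4}),
\end{equation}
where the constant does not depend on $B$. Let $V_i=U_i/a_i$, where $a_i=\sqrt{\Sigma_{ii}/((1-6\epsilon)B^3)}$. For large $B$, we have $E_{\tp}V_i^2<1-5\epsilon$. The variables $V_i$ are bounded.

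\medskip\noindent\textbf{Step 2. Fine tests.}
For $z\in[0,T]$ and a smooth complex function $f$ with $f(0)=1$, let
\[
\mathcal K_z(f)=\frac12+\frac1\pi\int_0^Te^{-t^2/2}\,\frac{\mathrm{Im}(e^{-\ii tz}f(t))}t\,dt.
\]
We will use the inversion formula
\begin{equation}\label{eq:inv}
\frac12+\frac1\pi\int_0^\infty e^{-bt^2/2}\,\frac{\sin tx}t\,dt=\Phi(x/\sqrt b),\qquad b>0.
\end{equation}
Let $V_{i,1},\ldots,V_{i,M_1}$ be the values of $V_i$ on $M_1$ blocks, the same blocks for every $i$. Draw an independent Poisson variable $\nu$ with mean $M$. Set $\hat G_i=0$ if $\nu>M_1$, and otherwise
\[
\hat G_i=\delta\,\mathcal K_z(f_i),\qquad f_i(t)=\prod_{l=1}^\nu\Big(1+\frac{\ii tV_{i,l}}{\sqrt M}\Big).
\]

Given $\nu\le M_1$, the mean of $f_i(t)$ is $(1+\ii t\mu/\sqrt M)^\nu$, where $\mu=(p_i-\tilde p_i)/a_i$. Hence $E_\p\hat G_i$ is a function $G_i(p_i)$ of $p_i$ alone.

Each factor $1+\ii tV/\sqrt M$ with bounded real $V$ has modulus between 1 and $e^{CT^2/M}$ on $[0,T]$. Also, $|\mathrm{Im}(e^{-\ii tz}f(t))|/t\le\sup(z|f|+|f'|)$. Consequently
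\begin{equation}\label{eq:crude}
|\hat G_i|\le e^{O(\ln^2M)}\quad\text{for all data.}
\end{equation}
In the same way, for every $\nu$, the quantity $\mathcal K_z((1+\ii t\mu/\sqrt M)^\nu)$ and its first two derivatives in $p_i$ are at most $C(T+\nu)^2e^{C\nu T^2/M}$ in absolute value. By the Chernoff bound for $\nu$, the expectation of this bound over $\{\nu>M_1\}$ is negligible. Without the cutoff, $E(1+\ii t\mu/\sqrt M)^\nu=e^{\ii t\mu\sqrt M}$. Extending the integral beyond $T$ also has a negligible effect, and (\ref{eq:inv}) gives
\begin{equation}\label{eq:G}
G_i(p)=\delta\,\Phi\big(\lambda_i(p-\tilde p_i)-z\big)+e_i(p),\qquad\lambda_i=\sqrt M/a_i,
\end{equation}
where $e_i,e_i',e_i''$ are negligible uniformly in $p\in[0,1]$ and $z\in[0,T]$.

The derivative of $pG_i(p)$ at $\tilde p_i$ is continuous in $z$. It exceeds 1 at $z=0$ and is negligible at $z=T$. We choose $z=z_i$ so that
\begin{equation}\label{eq:foc}
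G_i(\tilde p_i)+\tilde p_iG_i'(\tilde p_i)=1.
\end{equation}
Then $\delta\tilde p_i\lambda_i\varphi(z_i)=1+O(\delta)$, which gives $z_i\sim\sqrt{\ln M}$. Since $\Phi(-z)\sim\varphi(z)/z$,
\begin{equation}\label{eq:loss}
G_i(\tilde p_i)\sim\frac{a_i}{\tilde p_i\sqrt{M\ln M}}.
\end{equation}

Call the data \emph{regular} if, for each $i$, the average of $V_i^2$ over all $M_1+nM_0$ blocks is at most $1-3\epsilon$. For regular data and $\nu\le M_1$, we have $Q=M^{-1}\sum_{l\le\nu}V_{i,l}^2\le1-\epsilon$. With $Y=M^{-1/2}\sum_{l\le\nu}V_{i,l}$, expansion of the logarithm gives, for $0\le t\le T$,
\[
e^{-t^2/2}f_i(t)=e^{\ii tY-(1-Q)t^2/2}\big(1+O(t^3M^{-1/2})\big).
\]
Since $\int_0^\infty t^2e^{-\epsilon t^2/2}dt<\infty$, (\ref{eq:inv}) yields $\mathcal K_z(f_i)=\Phi((Y-z)/\sqrt{1-Q})+O(M^{-1/2})$. Thus
\begin{equation}\label{eq:range}
-C\delta M^{-1/2}\le\hat G_i\le2\delta\quad\text{for regular data.}
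\end{equation}

\medskip\noindent\textbf{Step 3. Auxiliary tests.}
We need three further devices. They use disjoint data, none of which is used by the fine tests.

\emph{Coarse tests.} Take $M$ columns. Let $\hat H_j=\kappa_j$ if the sum of row $j$ exceeds $k=\lfloor\tilde p_jM\rfloor$, and $\hat H_j=0$ otherwise. Its mean $H_j(p_j)$ has derivative $\kappa_jMb_{M-1,k}(p_j)$. Choose $\kappa_j>0$ so that
\begin{equation}\label{eq:focH}
H_j(\tilde p_j)+\tilde p_jH_j'(\tilde p_j)=1.
\end{equation}
Then $\kappa_j=O(M^{-1/2})$ and $H_j'=O(1)$ on $[0,1]$. Since $H_j''/H_j'=(k-(M-1)p)/(p(1-p))$, we also have $H_j''=O(\sqrt M)$ for $|p-\tilde p_j|\le M^{-1/2}$.

\emph{Gates.} Take $K_0=\lceil6nMB^2/\theta\rceil$ columns. For user $j$, put
\[
k'=\lfloor\tilde p_jK_0\rfloor,\qquad k''=\lfloor(\tilde p_j+\delta^2)K_0\rfloor,\qquad\eta_j=\frac{b_{K_0-1,k''}(\tilde p_j)}{b_{K_0-1,k'}(\tilde p_j)}.
\]
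The number $\eta_j$ is negligible. Let $\hat\chi_j$ equal $1-\eta_j$ if the sum of row $j$ is at most $k'$, $1$ if it lies in $(k',k'']$, and $0$ otherwise. By (\ref{eq:bern}), its mean $\chi_j(p_j)$ has derivative $K_0(\eta_jb_{K_0-1,k'}-b_{K_0-1,k''})$. Hence $\chi_j$ increases up to $\tilde p_j$ and decreases afterwards. By Hoeffding's inequality, $1-\chi_j(\tilde p_j)$ is negligible, and so is $\chi_j(p)$ uniformly for $p\ge\tilde p_j+2\delta^2$.

\emph{Checks.} For a large constant $\Lambda$, the polynomial
\[
1-5\epsilon+\Lambda\|\p-\tp\|^2-E_\p V_i^2
\]
is positive on $P$. It has a nonnegative unbiased estimate $R_i$ from a fixed number of columns. To see this, note that from $m$ columns the monomial $\prod_jp_j^{l_j}$ has the unbiased estimate
\[
\prod_j\binom{|X_j|}{l_j}\Big/\binom m{l_j}=\prod_j(|X_j|/m)^{l_j}+O(1/m),
\]
and take $m$ large. Let $Z$ be a constant upper bound for $V_i^2+R_i$. Check $i$ uses $M_0$ blocks, each paired with a fresh copy of $R_i$. For each pair it tosses a coin with heads probability $(V_i^2+R_i)/Z$, and it passes if there are at most $(1-4\epsilon)M_0/Z$ heads. The coins are independent, with unconditional heads probability $(1-5\epsilon+\Lambda\|\p-\tp\|^2)/Z$. Thus the probability $\beta(\p)$ that all $n$ checks pass is a nonincreasing function of $\|\p-\tp\|$, and $1-\beta(\tp)$ is negligible.

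\medskip\noindent\textbf{Step 4. Combining the tests.}
Permute the blocks uniformly at random before assigning them to the checks and the fine tests. Set
\[
\hat\Psi=\prod_j(1-\hat H_j)+\sum_i(\hat H_i-\hat G_i)\prod_{j\ne i}(1-\hat H_j),
\]
\[
\hat w=\Big(\prod_j\hat\chi_j\Big)\,E\big[\hat\Psi\,\mathbf 1\{\text{all checks pass}\}\bigm|\text{feedback and columns}\big].
\]
The conditional expectation averages over the permutation, $\nu$, and the coins. The permuted blocks are still independent and identically distributed, and no term of $\hat\Psi$ contains two fine tests. Hence the mean of $\hat w$ is
\begin{equation}\label{eq:W0}
W_0(\p)=\beta(\p)\prod_j\big[\chi_j(p_j)(1-H_j(p_j))\big]\Big(1+\sum_i\frac{H_i(p_i)-G_i(p_i)}{1-H_i(p_i)}\Big).
\end{equation}
The terms of $\hat\Psi$ that are linear in the $\hat H_j$ and free of the $\hat G_i$ cancel, so
\[
\hat\Psi=1-\sum_i\hat G_i\prod_{j\ne i}(1-\hat H_j)+O(1/M).
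\]
Together with (\ref{eq:loss}), this gives
\begin{equation}\label{eq:W0t}
W_0(\tp)=1-\sum_iG_i(\tilde p_i)+O(1/M).
\end{equation}

Regularity does not depend on the permutation. For regular data, (\ref{eq:range}) gives $0\le\hat w\le1+C\delta M^{-1/2}$. For other data, the average of some $V_i^2$ exceeds $1-3\epsilon$. Since $R_i\ge0$, Hoeffding's inequality, applied first to the choice of blocks and then to the coins, shows that check $i$ passes with conditional probability $O(e^{-c\sqrt M})$ for some $c>0$. By (\ref{eq:crude}), $|\hat w|$ is then negligible. Hence, for all data, $\hat w\le1+C\delta M^{-1/2}$ and the negative part of $\hat w$ is negligible.

\medskip\noindent\textbf{Step 5. Incentives.}
We show that $W_0$ satisfies (\ref{eq:dom}). Fix $i$ and $\p_{-i}$. By (\ref{eq:W0}), $p_iW_0(\p)$ is a nonnegative constant times $\beta(\p)\chi_i(p_i)J(p_i)$, where
\[
J(p)=p\big[1-G_i(p)+\omega(1-H_i(p))\big],\qquad\omega=\sum_{j\ne i}\frac{H_j(p_j)-G_j(p_j)}{1-H_j(p_j)}.
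\]
By (\ref{eq:G}), $\omega=O(\delta)$ uniformly in $\p_{-i}$, so all estimates in this step are uniform in $\p_{-i}$. We have $J\ge0$, and $J'(\tilde p_i)=0$ by (\ref{eq:foc}) and (\ref{eq:focH}). As functions of $p_i$, both $\beta$ and $\chi_i$ are maximized at $\tilde p_i$. For $p\ge\tilde p_i+2\delta^2$, the product $\chi_i(p)J(p)$ is negligible, whereas $\chi_i(\tilde p_i)J(\tilde p_i)\to\tilde p_i$. It remains to show that $J(p)\le J(\tilde p_i)$ for $p\le\tilde p_i+2\delta^2$.

Write $z=z_i$ and $x=\lambda_i(p-\tilde p_i)$. By (\ref{eq:G}) and the choice of $z$,
\[
\tilde p_iG_i'(p)=(1+O(\delta))e^{zx-x^2/2}+o(1),\qquad J'(p)=1-pG_i'(p)+O(\delta).
\]

\noindent\textbf{Case 1.} $x\le-1/z$. Here $J'\ge1-e^{-1}-o(1)>0$.

\noindent\textbf{Case 2.} $|x|\le1/z$. Here $G_i'=O(1)$, and $G_i''=\delta\lambda_i^2(z-x)\varphi(z-x)+o(1)\ge c\sqrt M$ for some $c>0$. Also $\omega H_i''=O(\delta\sqrt M)$. Hence
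\[
J''=-2(G_i'+\omega H_i')-p(G_i''+\omega H_i'')<0,
\]
and $\tilde p_i$ maximizes $J$ on this interval.

\noindent\textbf{Case 3.} $1/z\le x\le z$. Here $zx-x^2/2\ge1-1/(2z^2)$, so $J'\le1-e+o(1)<0$.

\noindent\textbf{Case 4.} $x\ge z$ and $p\le\tilde p_i+2\delta^2$. Here $G_i(p)\ge\delta/3$, while $G_i(\tilde p_i)$ and $H_i$ are $O(M^{-1/2})$. Hence $J(p)-J(\tilde p_i)\le-\tilde p_i\delta/3+O(\delta^2)<0$.

The four cases together prove (\ref{eq:dom}) for $W_0$.

\medskip\noindent\textbf{Step 6. Removing the columns.}
Apart from the gates, the construction uses at most $3MB^2$ columns. The total number $K$ of columns thus satisfies $M\le K\le(6n/\theta+4)MB^2$. If $\hat w\ne0$, then every $\hat\chi_j$ is nonzero, and the array $X$ of all columns satisfies
\[
\sum_{j\ne i}|X_j|\le(1-2\theta+n\delta^2)K_0+3nMB^2\le(1-\theta)K\quad\text{for all $i$.}
\]
Here we used $\sum_{j\ne i}\tilde p_j\le1-2\theta$. Hence $\hat w$ vanishes unless $X$ is admissible.

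Take $B\ge C_0(6n/\theta+4)/\epsilon$, which is possible because $C_0$ does not depend on $B$. Then Lemma \ref{lem:sim} needs at most $\epsilon MB^3$ slots, and the blocks need at most $(1+2\epsilon)MB^3$. We can therefore use disjoint parts $\mathbf s'$ and $\mathbf s''$ of the $L$ slots for these two purposes. Define
\[
w_0(\mathbf s)=\sum_{X\text{ admissible}}\big(\pi_X(\mathbf s')+\rho_X(\mathbf s')\big)\,\hat w(X,\mathbf s'').
\]
By Lemma \ref{lem:sim}(a), $E_\p w_0=W_0(\p)$ for every $\p$. By (b) and Step 4, $w_0\le1+O(\delta M^{-1/2})$ and the negative part of $w_0$ is negligible. By (c), $w_0=0$ unless at least $\theta K\ge d$ slots are idle. In that event, the function of Lemma \ref{lem:reserve} satisfies $w_1/M\ge c_1L^{-d}/M$, which exceeds any negligible quantity. Thus, for a suitable constant $C'$,
\[
w=\frac{w_0+w_1/M}{1+C'\delta M^{-1/2}}
\]
takes values in $[0,1]$. By Step 5 and Lemma \ref{lem:reserve}, the rule $g=1-w$ makes $\tp$ uniquely dominant. By (\ref{eq:loss}) and (\ref{eq:W0t}), its loss is at most
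\[
\sum_iG_i(\tilde p_i)+O\Big(\frac1{\sqrt M\ln M}\Big)=\sqrt{\frac{1+3\epsilon}{1-6\epsilon}}\;\frac{C_D(\tp)+o(1)}{\sqrt{L\ln L}}.
\]
Letting $\epsilon$ tend to zero sufficiently slowly with $L$, and applying Lemma \ref{lem:lower}, completes the proof.

\section{Proof of Proposition 4}
The argument uses a simple case of Lorentz's observation \cite{lorentz} that a polynomial without low-order terms is small near the origin.

The function $W$ is a polynomial in $q_0=\prod_jy_j$ and the products $r_i=q_0+q_i=\prod_{j\ne i}y_j$. Each monomial $\prod_jy_j^{\alpha_j}$ of $W$ therefore satisfies
\begin{equation}\label{eq:cone}
(n-2)\alpha_i\le\sum_{j\ne i}\alpha_j\quad\text{for all $i$,}
\end{equation}
because $q_0$ and every $r_l$ do.

Suppose that $W\not\equiv0$ satisfies (\ref{eq:dom}). Let $m_1$ be the smallest exponent, possibly zero, of any variable in any monomial of $W$, and let it belong to $y_j$. Divide $W$ by $y_j^{m_1}$ and let $y_j\to0$. The result is a nonzero polynomial in the other variables. It is nonnegative on the unit cube and satisfies (\ref{eq:dom}) for the other users. Repeating this operation gives exponents $m_1\le\cdots\le m_{n-1}=m$ and leaves a nonzero, nonnegative polynomial $\phi(y_i)$. All exponents of $\phi$ are at least $m$, and by (\ref{eq:cone}) they are at most $(n-1)m/(n-2)\le2m$. The function $(1-y)\phi(y)$ attains its maximum $A>0$ over $[0,1]$ at $\tilde y=1-\tilde p_i$.

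If $m=0$, then $\phi$ is constant and $\tilde y=0$, which is excluded. Otherwise $(1-y)\phi(y)=y^mQ(y)$, where $Q$ has degree at most $m+1\le2m$, and $|Q|\le2^mA$ on $[1/2,1]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(3+\sqrt8)^k$ on $[-3,3]$. After the substitution $y\mapsto4y-3$, this gives $|Q|\le(3+\sqrt8)^{2m}2^mA\le68^mA$ on $[0,1/2]$. Hence $A\le(68\tilde y)^mA<A$, a contradiction.

Thus $W\equiv0$. Since every feedback word has positive probability at $\tp$, we conclude that $g\equiv1$.

\section{Proof of Proposition 5}
The lower bound is in Lemma \ref{lem:lower}. For the upper bound, repeat the construction of Appendix A.3 with the single variable
\[
V=\mathbf v^\top U/a,\qquad a=\frac{C_N}{\sqrt{(1-6\epsilon)B^3}},
\]
in place of $V_1,\ldots,V_n$. Then $E_\p V=h(\p)/a$, and (\ref{eq:cov}) gives $E_{\tp}V^2<1-5\epsilon$ for large $B$. Use one fine test $\hat G$, one check, the same gates, and $\hat\Psi=1-\hat G$. The mean of $\hat G$ is a function $G(h(\p))$, and we choose $z$ as in Step 2 so that $G(0)+G'(0)=1$.

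When the other users follow the target, user $i$ faces $G_i(p)=G((p-\tilde p_i)/\tilde p_i)$. This function satisfies (\ref{eq:G}) with $a_i=a\tilde p_i$, and it satisfies (\ref{eq:foc}) for every $i$. Step 5 with $\omega=0$ therefore gives (\ref{eq:dom}) at $\p_{-i}=\tp_{-i}$. The bounds on $\hat w$ in Step 4 and the conversion in Step 6 are unchanged. By (\ref{eq:loss}), the resulting rule has loss at most
\[
\frac{(1+o(1))\,a}{\sqrt{M\ln M}}=\sqrt{\frac{1+3\epsilon}{1-6\epsilon}}\;\frac{C_N+o(1)}{\sqrt{L\ln L}}.
\]
Since $\epsilon$ is arbitrary, the proposition follows.

\end{document}
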